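# A Dichotomy for Block-Structured Linear Programs: Nested Networks with Side Constraints or Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider classes of linear programs whose matrices are assembled, in any pattern, from unit columns and a given collection of blocks of bounded size. We show that each such class either encodes every linear program with linear overhead, or consists, after a change of dual variables, of generalized networks with boundedly many side constraints, nested to bounded depth. In the second case the networks can be found in a linear number of arithmetic operations. Given a dual feasible point and a bound on its distance to optimality, the dual of a program with $m$ columns then reduces, at relative accuracy $\varepsilon$, to generalized network flow problems of total size $m\log^{O(1)}(m/\varepsilon)$.

## 1. Introduction

Let $E$ be a real matrix with $m$ columns whose rows are divided into sets of $d$ rows, called *nodes*. Each column is either *free* or *bounded*. We study the problem

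$$\text{Minimize } a^Tx\quad\text{subject to}\quad Ex=0,\qquad l_j\le x_j\le c_j\quad\forall\text{ bounded }j, \tag{P}$$

where $l_j\le c_j$ are finite.

A *block type* is a matrix with at most $r$ columns, each marked free or bounded, and at most $r$ sets of $d$ rows. A block is placed in $E$ by assigning its sets of rows to nodes; sets assigned to the same node are added. Let $\Gamma$ be a collection of block types, finite or infinite. We call (P) a *program over* $\Gamma$ if its columns are divided into blocks with types in $\Gamma$. The pattern of placement, the costs and the bounds are arbitrary. We make two standing assumptions.

**Assumption A:** $\Gamma$ contains the $d$ bounded unit columns on one node. These represent supplies and slacks.

**Assumption B:** $d$ and $r$ are fixed, and every node meets a block. An operation is an exact arithmetic operation or comparison on real numbers. Except in §3, constants in $O(\cdot)$ depend only on $d$ and $r$.

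A *generalized network flow problem* is a linear program with at most two nonzero entries per column. Tseng and Bertsekas [18] extended the relaxation method to networks with side constraints, and showed how the network structure makes its pivots cheaper. This raises the converse question of what other structure there is to exploit. Within the model above, we show that there is none.

In §2 we divide the collections $\Gamma$ into *tame* and *wild*. Informally, $\Gamma$ is tame if every transfer of deficits among nodes is a sum of transfers between two nodes, as along an augmenting path. We prove the following.

(a) If $\Gamma$ is wild, any system of linear inequalities with integer data can be rewritten as a program over $\Gamma$ whose size is proportional to the bit length of the system (Proposition 1).

(b) If $\Gamma$ is tame, a change of dual variables turns every program over $\Gamma$ into a bounded-depth nest of generalized networks, each with fewer than $d$ side constraints. It can be computed in $O(m)$ operations (Proposition 2).

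(c) If $\Gamma$ is tame, and we are given a dual feasible point and a bound on its distance to optimality, then a dual solution of relative accuracy $\varepsilon$ can be found from generalized network flow problems of total size $m\log^{O(1)}(m/\varepsilon)$ (Proposition 3).

Several particular classes are known to be as hard as general linear programming, including two-commodity flow [7], [10] and various combinatorial relaxations [15]. Similar results hold for linear equations [13]. On the positive side, generalized networks have specialized algorithms [5], [6], a fixed number of side constraints can be handled by parametric search [14], and sums of small submodular functions can be minimized through maximum flows [1]. Polyhedra whose edge directions have two nonzero entries are studied in [8].

Classification by constraint type goes back to Schaefer [17]. Over the reals it has been used to separate polynomial problems from NP-hard ones [4], whereas our division lies inside linear programming. Result (b) resembles the description, announced in [9], of highly connected matroids in minor-closed classes over finite fields, in which low-rank perturbations of networks with gains play a central role.

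Lemma 1, the construction in §3 and the majority test in §6 are linear versions of standard arguments in universal algebra [2], [11], [12]. The idea in §5 of repeatedly replacing small functions by network approximations follows [1]. The main new results are (b) and (c). They allow vector-valued node prices and arbitrary equations within blocks, which is where the side constraints come from.

In §2 we state the dual problem and define tameness. We treat wild collections in §3, give the decomposition method in §4, and give the reduction to network flows in §5. Examples are in §6 and concluding remarks in §7.

## 2. Dual Problem and Definable Subspaces

A price vector $p$ assigns a vector $p_i\in\mathbb R^d$ to each node. The *tension* of column $j$ is $t_j(p)=E_j^Tp$. The dual of (P), written as a minimization, is

$$\text{Minimize } q(p)=\sum_{j\text{ bounded}}g_j(t_j(p))\quad\text{subject to}\quad t_j(p)=a_j\quad\forall\text{ free }j, \tag{D}$$

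where $g_j(t)=\max\{(t-a_j)l_j,\ (t-a_j)c_j\}$. We write

$$X=\{p\mid t_j(p)=0\ \ \forall\text{ free }j\}.$$

A *form* is a linear function.

A *gadget* is a homogeneous system obtained from some program over $\Gamma$ by imposing $t_j(p)=0$ for all free columns and for any chosen subset of the bounded columns. A subspace is *definable* if it is the projection of the solution space of a gadget onto a tuple of nodes, with repetitions allowed. Joining gadgets shows that products, intersections and projections of definable subspaces are definable. By Assumption A we may also set any coordinate to zero.

We call $\Gamma$ **tame** if every definable $L\subseteq(\mathbb R^d)^3$ satisfies

$$(u,v,0)\in L,\quad (u,0,v')\in L\quad\Longrightarrow\quad(u,0,0)\in L, \tag{1}$$

and **wild** otherwise.

We will also work with parts of a node price. A *sort* is a quotient $Y/K$, where $K\subseteq Y\subseteq\mathbb R^d$ and $\{(u,u')\in Y^2\mid u-u'\in K\}$ is definable. A subspace of a product of sorts is definable if its preimage is, and the closure properties above continue to hold. A definable subspace of a sort is again a sort.

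Call a subspace $K$ of a sort $V$ *normal* if the relation $u-u'\in K$ on $V$ is definable. Then $V/K$ is a sort. Intersections of normal subspaces are normal, as are their images under definable bijections.

**Lemma 1** If $\Gamma$ is tame, every definable subspace of a product of sorts is described by equations that each involve at most two factors.

**Proof:** By passing to preimages we may assume $L\subseteq(\mathbb R^d)^k$. Suppose every pair of components of $u$ extends to a member of $L$. We show $u\in L$ by induction on $k$, the case $k\le2$ being trivial.

For $i=1,2,3$, induction gives $u^i\in L$ that differs from $u$ only in component $i$. With $v=u_1-u^1_1$ we have

$$u^2-u^1=(v,*,0,0,\ldots),\qquad u^3-u^1=(v,0,*,0,\ldots).$$

Apply (1) to the section of $L$ on which all later components vanish. This gives $(v,0,\ldots,0)\in L$, and hence $u\in L$. Q.E.D.

The conclusion of Lemma 1 also implies (1). The equations of a projected gadget are the deficit vectors $Ex$ that its imposed columns can create on the retained nodes while leaving no deficit elsewhere. This is the interpretation of tameness given in §1.

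**Lemma 2** Let $\Gamma$ be tame, and let $Q\subseteq X$ be a nonempty polyhedron given by bounds on tensions. Let $v_1,\ldots,v_k$ be the values of node prices in sorts, each defined on all of $X$. Then the image $P$ of $Q$ under $(v_1,\ldots,v_k)$ is described by linear constraints that each involve at most two of the $v_i$.

**Proof:** The direction space of a face of $Q$ is obtained from $X$ by setting some tensions to zero. Every face of $P$ is the image of a face of $Q$, so its direction space is definable. Lemma 1 therefore describes the affine hull of $P$. For each facet, it also supplies a form in two of the $v_i$ that is constant on the facet but not on $P$. That form gives the facet inequality. Q.E.D.

## 3. Universality of Wild Collections

An *additive system* consists of equations $\xi_1+\xi_2=\xi_3$ among scalar unknowns, together with bounds on single unknowns. Any system of linear inequalities with integer data is equivalent to an additive system of size proportional to its bit length: products are formed by repeated doubling, and sums one term at a time (cf. [10]). By duality this covers linear optimization as well.

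**Proposition 1** Let $\Gamma$ be wild. An additive system of size $b$ can be converted in $O(b)$ operations into a program over $\Gamma$ with $O(b)$ columns, in which each unknown is a coordinate of $p$ and $q\ge0$. Moreover:

(i) Every solution $\xi$ extends to a dual feasible $p$ with $q(p)=0$ and $\|p\|_\infty=O(\|\xi\|_\infty)$.

(ii) Every dual feasible $p$ violates the additive system by a total of $O(q(p))$.

The constants depend only on $\Gamma$.

**Proof:** Let $L$ violate (1), and set

$$Y=\{u\mid (u,v,0),(u,0,v')\in L\text{ for some }v,v'\},\qquad K=\{u\mid(u,0,0)\in L\}.$$

Then $Y$ is definable and $K$ is a proper subspace of $Y$. A subspace is spanned by its elementary vectors, that is, its nonzero vectors of minimal support [16]. So $Y$ has an elementary vector $u^\circ\notin K$. The line $\mathbb Ru^\circ$ is cut out of $Y$ by setting coordinates to zero, and is therefore definable.

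For $u_1,u_2,u_3$ on this line, consider the condition

$$(u_1,v,0),\ (u_2,0,v'),\ (u_3,v,v')\in L\quad\text{for some }v,v'. \tag{2}$$

It holds if $u_3=u_1+u_2$. Conversely, it implies $u_3-u_1-u_2\in K\cap\mathbb Ru^\circ=\{0\}$. Thus a fixed gadget expresses addition on the line.

Represent each unknown by a node, and read its value from a coordinate on which $u^\circ$ is nonzero. Use one copy of the gadget for each equation. Give all gadget columns cost zero. Give the imposed bounded columns the bounds $[-1,1]$, so that $g_j(t)=|t|$, and the other bounded columns the bounds $[0,0]$. For bounds $\alpha\le\xi\le\beta$, add unit columns contributing $(\alpha-\xi)^+$ and $(\xi-\beta)^+$ to $q$.

The internal prices of the gadget can be chosen as fixed linear functions of $u_1,u_2$, which gives (i). The form $\xi_1+\xi_2-\xi_3$ vanishes on the solutions of the gadget, so it is a fixed combination of the imposed tensions. This gives (ii). Q.E.D.

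## 4. The Decomposition Method

A *nested network form* of a program consists of the following.

**(N1)** A linear coordinate system $z$ on $X$ in which each node price depends on $O(1)$ coordinates. The coordinates are divided into *groups*, each with a *level* in $\{1,\ldots,d\}$.

**(N2)** A rooted forest whose vertices are the bounded columns and the groups. Columns have no children, and a child group has a higher level than its parent. Each vertex $e$ has a space $S_e$ of forms on $X$. For a column $j$ it is spanned by $t_j$. For a group $C$ it consists of the forms in $\sum_{e\text{ child of }C}S_e$ that do not involve the coordinates $z_C$. Each root has $S_e=\{0\}$.

**(N3)** For each group $C$, a vector $w_C$ of fewer than $d$ *side prices*. Each side price is a form in $O(1)$ coordinates of lower level. For every child $e$ of $C$, the forms in $S_e$ are functions of $(z_C,w_C)$.

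**(N4)** A designation of each group as *small*, meaning that it has at most $d$ coordinates, or as a *network*. For a network $C$ we require two properties.

- For each child $e$, the space $S_e$ is spanned by forms that involve at most two coordinates of $C$.
- For every $Q$ as in Lemma 2 and every nonempty $I\subseteq C$, the image of $Q$ under $(z_I,w_C)$ is described by constraints that each involve at most two coordinates of $C$.

A network whose children are columns is the dual of a generalized network flow problem with side constraints, and $w_C$ holds the multipliers of those constraints. A child that is itself a group acts as a composite arc. A small group can be read as a nest of at most $d$ one-node networks.

**Proposition 2** If $\Gamma$ is tame, every program over $\Gamma$ has a nested network form, and one can be computed in $O(m)$ operations.

When a group is eliminated, it leaves a function with possibly exponentially many pieces. We summarize this function by a short list of forms, which must be rich enough to keep later steps from separating variables that the function couples.

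Call a finite set of vectors *round* if, for any two nonzero linear functionals on its span, some member lies outside both kernels. A single vector is round, and so is any linear image of a round set. We will use the following consequence:

$$\text{the members of a round set outside the kernel of a nonzero functional span the whole span.} \tag{3}$$

Otherwise a second nonzero functional would vanish on all of those members.

The method performs one iteration for each $s=d,d-1,\ldots,1$. At the start of iteration $s$ it holds the following data.

- *Variables.* Each is the value of a node price in a sort of dimension at most $s$. Those of dimension exactly $s$ are called *top*.
- *Links.* Each is a definable subspace on $O(1)$ variables. The space $X$ is the product of the solution space of the links and the space of the coordinates already created.
- *Pending vertices.* These are the vertices that have no parent yet. Each has a round list of $O(1)$ rows spanning $S_e$. A *row* is a form $\rho$ on a link $L$ such that $L_\rho=L\cap\ker\rho$ is definable.

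Initially the variables are the node prices, the free columns of each block define a link, and each bounded column $j$ is pending with the list $\{t_j\}$.

### Decomposition Iteration

**Step 1** Replace each link by its projections onto single variables and pairs of variables. Rewrite each row as a form on one of these projections.

**Step 2** Merge top variables joined by links that are graphs of bijections. To do so, express them through one representative along a spanning tree. Links whose two ends have merged become conditions on one variable.

**Step 3** While some link fails to project onto the whole sort of a top variable, restrict that variable and its links to the projection. The variable is then no longer top.

**Step 4** If a row agrees on its link with a form in one variable, treat it as a row on that variable. Call any other row an *arc* if $L_\rho$ is the graph of a bijection between two top variables. For a top variable $v_i$, record the subspace

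$$K(L)=\{u\mid(u,0)\in L\}$$

for each two-variable link $L$ at $v_i$, where $v_i$ is written first. Also record $K(L_\rho)$ for each two-variable row at $v_i$ that is not an arc.

**Step 5** Consider each component of the graph formed by the top variables and the arcs. Identify the sorts of its variables with one sort $V$, using the bijections $L_\rho$ along a spanning tree. Let $K$ be the intersection of all subspaces recorded in the component, with $K=V$ if there are none.

&nbsp;&nbsp;&nbsp;&nbsp;**5a** If $K=0$, choose at most $s$ recorded subspaces $K_1,K_2,\ldots$ with zero intersection. Replace each variable of the component by its images in $V/K_1,V/K_2,\ldots$, linked by the image of $V$ in their product.

&nbsp;&nbsp;&nbsp;&nbsp;**5b** If $K\ne0$, write each variable as $v_i=(w_i,z_i)\in V/K\times K$. Retain $w_i$ as a variable, and let $z_i$ supply new coordinates of level $s$. If the component has an arc, these coordinates form a network. Otherwise divide them into small groups as in Appendix A.

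**Step 6** If a pending vertex has a row that involves a new group $C$, make the vertex a child of $C$. Replace the lists of the children of $C$ by one list for $C$, given by Lemma 3 below. Express the remaining links and rows in the new variables.

**Lemma 3** For each new group $C$, a round list of $O(1)$ rows spanning $S_C$ can be computed in time linear in the size of the component. The rows are forms in one retained variable, on a link implied by the existing links.

The proof of Lemma 3 is given in Appendix A.

### Validity of the Decomposition Iteration

By Lemma 1, Step 1 preserves the solution space. If a row $\rho$ is nonzero on $L$, Lemma 1 gives a form in two variables that vanishes on $L_\rho$ but not on $L$. A multiple of this form agrees with $\rho$ on $L$. Its kernel on the projected link is the projection of $L_\rho$, so it is a row. Steps 2 and 3 preserve the solution space and definability.

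After Step 3, every link projects onto each of its top variables. For a two-variable link $L$ at a top variable $v_i$ we therefore have

$$u-u'\in K(L)\iff(u,y),(u',y)\in L\text{ for some }y,$$

so $K(L)$ is normal. It is also nonzero. Otherwise, by counting dimensions, $L$ would be a bijection between top variables, and Step 2 would have removed it.

Now let $\rho$ be a two-variable row at $v_i$. Then $L_\rho$ also projects onto the sort of $v_i$. Otherwise some form in $v_i$ would vanish on $L_\rho$ but not on $L$, and $\rho$ would be a row on one variable. Thus $K(L_\rho)$ is normal, and it is zero exactly when $\rho$ is an arc. Since $K(L_\rho)$ has codimension at most one in $K(L)$, the link of an arc has $\dim K(L)=1$ at both ends.

All recorded subspaces are therefore normal and nonzero. It follows that the new variables in Step 5 lie in sorts of dimension less than $s$, and that the transformed links and rows are definable.

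In Step 5b, every link at $v_i$ is invariant under translation of $v_i$ by $K$. So the new coordinates are unconstrained. The only rows that can involve them are arcs and rows on one variable. If the component has an arc, then $K$ is a line, and the link of each tree arc says $w_i=w_k$. In either case the component has one common retained value, which we take as $w_C$. Every row that involves $z_C$ is a function of $(z_C,w_C)$.

Suppose a row of a pending vertex $e$ involves a coordinate of $C$. Apply (3) to the functional that takes the coefficient of that coordinate. Then $S_e$ is spanned by rows involving that coordinate. So $e$ involves no other new group, and both (N3) and the first property in (N4) hold. The second property in (N4) is Lemma 2 applied to the variables $v_i=(w_C,z_i)$.

After iteration $1$, all variables have dimension zero. The vertices still pending then have $S_e=\{0\}$, and they are the roots.

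In Step 3 each top variable is restricted at most once, so with a queue each link is examined $O(1)$ times. The other steps consist of graph searches and linear algebra in bounded dimension. Each iteration thus takes linear time and enlarges the data by a constant factor. It expresses each old variable through $O(1)$ new variables and coordinates. Since there are $d$ iterations, Proposition 2 follows.

## 5. Reduction to Generalized Network Flow Problems

**Proposition 3** Let $\Gamma$ be tame. Suppose we are given a feasible point $p^0$ of (D), a positive bound $U$ on all $|l_j|$ and $|c_j|$, and a number $R>0$ such that some optimal $p^*$ has $|t_j(p^*-p^0)|\le R$ for all bounded $j$. Let $0<\varepsilon<1/2$. Then a feasible $p$ with

$$q(p)\le q(p^*)+\varepsilon UR$$

can be found using $m\log^{O(1)}(m/\varepsilon)$ operations, together with exact primal and dual solutions of generalized network flow problems that have $m\log^{O(1)}(m/\varepsilon)$ columns in total.

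The proof occupies the rest of this section. Translate and scale so that $p^0=0$ and $U=R=1$. Replace $g_j$ by

$$\varphi_j(t)=g_j(t)-g_j(0)+2(|t|-1)^+.$$

Apart from a constant, this can only increase the objective, and it leaves the value at $p^*$ unchanged. So it suffices to minimize the new objective over $X$ to within $\varepsilon$. Each $\varphi_j$ is 3-Lipschitz and satisfies $|t|-2\le\varphi_j(t)\le3|t|$.

### 5.1. Value Functions

Define functions on $X$ by

$$F_j=\varphi_j(t_j),\qquad F_C=\min_{z_C}\sum_{e\text{ child of }C}F_e.$$

The function $F_e$ depends only on the forms in $S_e$. To see this for a group $C$, let $u$ be a displacement on which $S_C$ vanishes. Then some displacement of $z_C$ alone has the same effect as $u$ on all forms of the children.

Let $\Phi_e$ be the sum of $\varphi_j(t_j)$ over the $m_e$ columns at or below $e$. Then $F_e\le\Phi_e$. Equality can be reached by changing only the groups at or below $e$: optimize them in order of increasing level, and note that by (N3) no later choice disturbs an earlier one.

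Let $N_e$ be the seminorm defined by the same recursion with $|t|$ in place of $\varphi_j$. By induction,

$$N_e-2m_e\le F_e\le3N_e,\qquad|F_e(p)-F_e(p')|\le3N_e(p-p'). \tag{4}$$

Let $e$ be a child of a network $C$. It depends on a set $I_e$ of at most $2d$ coordinates of $C$. Fix the value of $w_C$ at some point of $X$, and write $z$ for $z_C$. For a function $G(z)$ and indices $i,k\in I_e$, possibly equal, let $G^{ik}$ be the minimum of $G$ over all coordinates other than $z_i$ and $z_k$.

**Lemma 4** If $\ell(z)$ is affine and $G=F_e-\ell\ge0$, then $G\le\sum_{i,k\in I_e}G^{ik}$. The same holds with $N_e$ in place of $F_e$.

**Proof:** Since $G\ge0$, the function $\ell$ involves only coordinates in $I_e$. On the slice of $X$ where $w_C$ is fixed, $\Phi_e-\ell$ attains a minimum $\mu\ge0$. The optimality conditions there give a subgradient of each $\varphi_j$. Subtracting the corresponding supporting lines, we obtain on the slice

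$$\Phi_e-\ell=\mu+\sum_j\tilde\varphi_j(t_j),\qquad\tilde\varphi_j\text{ convex and nonnegative}.$$

Given $z$, choose for each pair $i,k$ a point $p^{ik}$ of the slice that has the prescribed $z_i,z_k$ and satisfies $(\Phi_e-\ell)(p^{ik})=G^{ik}(z)$. Let $Q$ confine each tension $t_j$ to the interval spanned by its values at these points.

By (N4), $Q$ contains a point $p$ of the slice that agrees with $z$ on all of $I_e$. Convexity and nonnegativity give

$$\tilde\varphi_j(t_j(p))\le\sum_{i,k}\tilde\varphi_j(t_j(p^{ik})).$$

Now sum over $j$ and use $G(z)\le(\Phi_e-\ell)(p)$. The argument for $N_e$ is identical. Q.E.D.

The coordinates $z$ may be very badly scaled, so we measure distances by the seminorms $N_e$. A *model* of a seminorm $N$ is a list of $O(1)$ forms $\sigma$ with $|\sigma|\le N$ and $N=O(\sum|\sigma|)$.

**Lemma 5** (i) In bounded dimension, $O(1)$ evaluations of a seminorm and its subgradient give a model with linearly independent forms.

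(ii) Models of all $N_e$ can be computed with $O(m)$ operations and flow problems of total size $O(m)$. For a child of a network $C$, each form of the model can be taken to involve at most two coordinates of $C$.

The proof of Lemma 5 is given in Appendix B.

### 5.2. Evaluation of a Group

Let $\Lambda\ge m$ exceed a suitable constant. To *evaluate* $e$ *at precision* $\Lambda$ means the following. Given a point with $N_e\le\Lambda$, compute $F_e$ to within $1/\Lambda$ and, if $e$ is a group, find values of its coordinates that attain the minimum to within $1/\Lambda$.

We show by induction on the forest that this costs $m_e\log^{O(1)}\Lambda$, counting both operations and columns of flow problems. Columns are evaluated directly. For a group, we evaluate each child $\log^{O(1)}\Lambda$ times at precision $\Lambda^{O(1)}$.

We use one elementary fact. A convex function on a box of bounded dimension, with side lengths and Lipschitz constant $\Lambda^{O(1)}$, can be minimized to within any prescribed $\Lambda^{-O(1)}$ from $\log^{O(1)}\Lambda$ approximate values. In one dimension, a trisection step made with value error $\eta$ raises the minimum over the retained interval by at most $2\eta$. In higher dimensions the searches are nested.

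**Small groups.** By Lemma 5(i), compute a model of $\sum_eN_e$ in the variables $(z_C,w_C)$. Let $\bar z$ minimize the sum of its absolute values for the given $w_C$. Then $\sum_eN_e=O(\Lambda)$ at $\bar z$, and by (4) the same holds at every minimizer of $\sum_eF_e$. Take as coordinates an independent model of $\sum_eN_e$ on displacements of $z_C$. The objective is then $O(1)$-Lipschitz and has a minimizer within distance $O(\Lambda)$ of $\bar z$, so the fact above applies.

**Networks.** We maintain a point $\bar z$ and affine functions $\ell_e\le F_e$ whose sum is constant. This constant is a lower bound on $F_C$. Write

$$G_e=F_e-\ell_e,\qquad\Delta=\sum_eG_e(\bar z).$$

We stop when the gap $\Delta$ is certified to be at most $1/\Lambda$.

Initially $\ell_e=-2m_e$, and $\bar z$ minimizes the sum of the absolute values of the children's model forms. This is one flow problem, and it gives $\Delta=O(\Lambda)$. As long as $\Delta=O(\Lambda)$, (4) gives $N_e=O(\Lambda)$ at $\bar z$.

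Set $\nu=4d^2$, $\theta=1/(12\nu)$ and $\delta=\Lambda^{-4}$.

**Lemma 6** Suppose $G_e\ge\delta N_e$ and $\Delta=O(\Lambda)$. From $\log^{O(1)}\Lambda$ evaluations of $e$ at precision $\Lambda^{O(1)}$, we can compute a set $H_e$ of at most $M=\log^{O(1)}\Lambda$ affine functions $h\le G_e$, each involving at most two coordinates, with the following property. If $\sum_{h\in H_e}h(z)^+\le\Lambda^2$, then for all $i,k\in I_e$,

$$G_e^{ik}\big(\theta\bar z+(1-\theta)z\big)\le3\theta G_e(\bar z)+4\sum_{h\in H_e}h(z)^++O(\delta). \tag{5}$$

The proof of Lemma 6 is given in Appendix C.

### Network Iteration

**Step 1** Replace $\ell_e$ by $(1-\delta)\ell_e-2\delta m_e$. Estimate $\Delta$ to within $O(\Lambda\delta)$, and compute the sets $H_e$.

**Step 2** Find $z$ minimizing $\sum_e\sum_{h\in H_e}h(z)^+$, and let $\gamma$ be the minimum. This is the dual of a generalized network flow problem. An optimal flow gives numbers $x_h\in[0,1]$ with $\sum_hx_hh\equiv\gamma$.

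**Step 3** (Price Step) If $16\nu\gamma$ is at most the estimate of $\Delta$, replace $\bar z$ by $\theta\bar z+(1-\theta)z$.

**Step 4** (Bound Step) Otherwise replace each $\ell_e$ by $\ell_e+M^{-1}\sum_{h\in H_e}x_hh$.

By (4), Step 1 ensures $G_e\ge\delta N_e$, and it increases the gap by $O(\Lambda\delta)$. After Step 3, Lemma 4 and (5) bound the new gap by

$$3\nu\theta\Delta+4\nu\gamma+O(\Lambda\delta)\le\Delta/2+O(\Lambda\delta).$$

In Step 4, the added function is a convex combination of zero and minorants of $G_e$. So $\ell_e\le F_e$ is preserved, and the constant $\sum_e\ell_e$ rises by $\gamma/M$.

In both cases the gap is multiplied by at most $1-1/(16\nu M)$, up to an error $O(\Lambda^{-3})$. Hence $\log^{O(1)}\Lambda$ iterations suffice. This completes the induction, whose depth is at most $d$.

Finally, take $\Lambda$ to be a large constant multiple of $m/\varepsilon$. Evaluate the groups in order of increasing level, fixing their coordinates as we go. By (4) and induction from the roots, $N_e=O(m)$ when $e$ is reached. The errors of the $O(m)$ groups add up to at most $\varepsilon$. This proves Proposition 3.

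## 6. Application to Networks with Side Constraints

There is a convenient test for tameness. Suppose a ternary operation on $\mathbb R^d$ returns the repeated argument whenever two arguments agree. Suppose also that, applied at each node, it preserves the solution space of every one-block gadget. Then it preserves every definable subspace. Applying it to $(u,v,0)$, $(u,0,v')$ and $(0,0,0)$ gives (1).

**A fixed number of side constraints.** Give each node a conservation row and $n'$ side rows, with price $(y,\phi)\in\mathbb R\times\mathbb R^{n'}$. Let each block contain one bounded arc column, together with $n'$ free columns of cost zero that move the side resources between its two ends. The free columns force $\phi=\phi'$, and the arc has tension $\alpha y+\beta y'+D_j^T\phi$. On a connected network this is the network problem with side constraints of [18], with gains allowed.

This collection is tame. Define the operation by cases:

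- If the three values of $\phi$ agree, keep that value and take the median of $y$.
- If exactly two agree, average those two arguments.
- Otherwise return the first argument.

Both ends of a block fall in the same case. The last two cases are linear, and the first preserves lines in the $(y,y')$ plane. Unit columns are respected because the result is always a convex combination of the arguments.

**Nested networks.** Let the price be $(y,\phi_1,\phi_2)$. Allow the blocks above with $n'=2$. Also allow bounded columns that join one $\phi$-coordinate of a node to one $\phi$-coordinate of any other node. The side prices of the inner networks are then the node prices of an outer network.

This collection is also tame. Only the last case of the operation changes. The coordinatewise median of three points in the plane is a convex combination of them. We choose such weights from the three values of $\phi$ alone, and apply them to all three coordinates. In every case the operation now takes the median of each $\phi$-coordinate, so it preserves the new columns.

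**Multicommodity flow.** Let each shared capacity constraint be a node. A flow column then has tension $y-y'+\phi$ on three different nodes, which violates (1). Proposition 1 applies, in agreement with [7] and [10].

**Prices for a basis.** For tame $\Gamma$, consider any system $t_j(p)=a_j$, $j\in J$, where $J$ contains the free columns. It can be solved, or shown inconsistent, in $O(m)$ operations. Include all its equations in the links and run §4 without rows, carrying the constant terms along. Each step remains valid for cosets, and inconsistency appears as an empty link. By Proposition 1, the same task for wild $\Gamma$ contains the solution of general linear equations.

## 7. Conclusion and Extensions

We have shown that a class of linear programs freely assembled from bounded blocks and unit columns is either universal or built from generalized networks and side constraints. In the second case, its dual problems reduce to generalized network flow with polylogarithmic overhead, in the sense of Proposition 3.

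The decomposition method never consults $\Gamma$, so it can be run on any program with bounded blocks. If Step 1 ever fails, the blocks of that program already form a wild collection.

Our bounds count exact arithmetic operations. We do not bound the lengths of the numbers produced by the change of variables, and the exponent of the logarithm grows with $d$. Proposition 3 returns prices and an approximate optimal value, but not a primal vector. We also leave open whether tameness of a finite rational $\Gamma$ is decidable.

## Appendix A

Here we prove Lemma 3.

**Networks.** Let $W$ be the space of values $w$ such that setting all $w_i=w$ satisfies the links of all arcs in the component. It is definable, and the existing links imply $w_C\in W$. We work over $W$.

Each tree arc is a multiple of $z_i-z_k$. Substitute one common value $z$ for all $z_i$ in the other rows that involve the group. There are two possibilities.

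- The row becomes a nonzero multiple of $z-\alpha(w)$. We call $\alpha$ an *anchor*.
- The row is an arc of the form $z_k-z_i-\beta(w)$, up to scale. We call $\beta$ a *shift*.

The substitution annihilates exactly the span of the tree arcs. So $S_C$ is spanned by the shifts and the differences of anchors.

Choose $O(1)$ anchors and shifts that give the same span. Include the shift $0$, and use $\alpha=0$ if there are no anchors. Let $\mathcal P$ be the set of sums $\alpha+\beta$ of the chosen forms. Our list consists of the differences of members of $\mathcal P$. It spans $S_C$.

The list is round. Let $\lambda$ and $\mu$ be functionals that are nonconstant on $\mathcal P$, and take two points that differ in $\lambda$. If they agree in $\mu$, take a third point that differs from them in $\mu$. It differs in $\lambda$ from at least one of the two.

Each member of the list is a row. Indeed, the relations $z=\alpha(w)$ and $z'=z+\beta(w)$ are definable, because the variables have been identified by definable bijections. Hence $z=\alpha(w)+\beta(w)$ is definable. Intersecting two such relations and projecting onto $w$ gives the kernel of their difference. If there are no anchors, intersect two shift relations instead.

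**Small groups.** Here the component is a single variable. Choose a maximal set $B$ of its rows whose restrictions to $K$ are independent. Use these rows as coordinates $z_b$, and complete the coordinate system arbitrarily. Every other row that involves $z$ has the form

$$\rho=\sum_{b\in B}\kappa_{\rho b}z_b+\sigma_\rho(w).$$

Join $\rho$ to $b$ when $\kappa_{\rho b}\ne0$. The components of this bipartite graph define the groups. Each completing coordinate is a group without children.

For one group, the forms $\sigma_\rho$ span $S_C$. Retain all its vertices $b$ and $O(1)$ of its rows $\rho$, so that the graph stays connected and the retained $\sigma_\rho$ still span.

For each chordless path $\rho_1,b_1,\ldots,b_{k-1},\rho_k$ with $k\ge1$, there is a combination $\sum_i\tau_i\rho_i$ that cancels $z_{b_1},\ldots,z_{b_{k-1}}$. It is unique up to scale, and all $\tau_i$ are nonzero. Put $\sum_i\tau_i\sigma_{\rho_i}$ in the list. This form is a row: its kernel is obtained by setting to zero the $\rho_i$ and all $z_b$ off the path, and then projecting onto $w$.

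To prove roundness, let $\lambda$ and $\mu$ be nonzero functionals on the span. Take a shortest path from a row with $\lambda(\sigma_\rho)\ne0$ to a row with $\mu(\sigma_\rho)\ne0$. It is chordless. Along it, $\lambda$ is nonzero only at the first row and $\mu$ only at the last. Both are therefore nonzero on the listed form. Q.E.D.

## Appendix B

Here we prove Lemma 5. Part (i) is the greedy construction of [3].

(i) Repeatedly choose a vector $u$ in the common kernel of the forms found so far, independent of the null vectors found so far. If $N(u)=0$, record $u$ as a null vector. Otherwise scale it so that $N(u)=1$, and record a subgradient $\sigma$ at $u$. Then $|\sigma|\le N$ and $\sigma(u)=1$.

The process ends with a basis. On the non-null vectors, the matrix $\sigma_i(u_k)$ is triangular, with unit diagonal and entries at most one in absolute value. The corresponding coefficients of any vector $v$ are therefore $O(\max_i|\sigma_i(v)|)$, and so is $N(v)$.

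(ii) We proceed upward in the forest. The model of a column is $t_j$.

For a small group, apply (i) to the sum of the absolute values of the children's model forms. Then minimize the result over $z_C$ and apply (i) again. The second step has bounded size.

For a child $e$ of a network, Lemma 4 shows that $N_e$ is within a constant factor of $\sum_{i,k}N_e^{ik}$. Each $N_e^{ik}$ has a model in $(z_i,z_k,w_C)$, computed in bounded time from the model of $N_e$. Together these give the required model with two-coordinate forms.

Now $N_C$ is within a constant factor of $\min_z\sum_\sigma|\sigma(z,w_C)|$, where the sum runs over these forms for all children. One flow problem gives the value of this seminorm at $w_C$, and its optimal flow gives a subgradient. Apply (i). Throughout, we rescale by constants to keep $|\sigma|\le N_e$. Q.E.D.

## Appendix C

Here we prove Lemma 6. Write $G=G_e$, and let $\|\cdot\|$ denote $N_e$ on displacements of $z$. By (4), the linear part of $\ell_e$ is bounded by $3\|\cdot\|$. So $G$ is 6-Lipschitz, and so is every affine minorant of $G$.

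First put into $H_e$ the functions $\pm\delta\sigma$, for $\sigma$ in the two-coordinate model of $N_e$. The hypothesis on $z$ then gives $\|z-\bar z\|\le R_1=\Lambda^7$.

Let $R_2=R_1/\delta^2$. Let $\mathcal B$ be the box of radius $R_2$ about $\bar z$ in the coordinates of an independent model of $\|\cdot\|$. It contains the ball of radius $R_2$ and lies in a ball of radius $O(R_2)$.

**Construction.** Fix $i,k$. Let $y_1,y_2$ be an independent model of $\|\cdot\|^{ik}$, evaluated at the displacement from $\bar z$; missing forms are taken to be zero. Every affine minorant of $G^{ik}$ can be written as

$$h=u_0+u_1y_1+u_2y_2,\qquad u_1,u_2=O(1).$$

Let $u_0$ range over $0$ and the numbers $\pm\delta(1+\theta)^b$, $b=0,1,\ldots$, up to magnitude $O(R_1)$. Let $u_1$ range over $0$ and the signed powers of two with magnitude between $\delta/(2R_2)$ and $O(1)$. There are $O(\log^2\Lambda)$ such pairs.

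For each pair, the function $\psi(u_2)=\min_{\mathcal B}(G-h)$ is concave and $O(R_2)$-Lipschitz, and it can be approximated as in §5.2. Maximize it approximately over the bounded range of $u_2$, and then bisect on each side of the point found. This either shows that $\psi<0$ throughout, or gives an interval that contains $\{\psi\ge0\}$ and has $\psi\ge-\delta$ at both endpoints. For each endpoint, put $(h-\delta)/2$ into $H_e$.

These functions are minorants everywhere. On $\mathcal B$ this follows from $G\ge0$. The convex function $G-h+\delta$ is nonnegative on $\mathcal B$ and is $O(R_1)$ at $\bar z$. At a point $\zeta\notin\mathcal B$ it is therefore at least $-O(\delta^2)\|\zeta-\bar z\|$, while $G(\zeta)\ge\delta\|\zeta-\bar z\|/2$. Adding the two bounds gives $2G\ge h-\delta$.

**Approximation.** Let $z'=\theta\bar z+(1-\theta)z$, and let $h_0$ support $G^{ik}$ at $z'$. Put $v=h_0(z')=G^{ik}(z')\ge0$ and $\eta=h_0(\bar z)$. Then $-O(R_1)\le\eta\le G(\bar z)$ and

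$$h_0(z)=\frac{v-\theta\eta}{1-\theta}.$$

Considering the two signs of $\eta$ separately, we obtain

$$h_0(z)-\theta|\eta|\ge v-3\theta G(\bar z). \tag{C.1}$$

We now round $h_0$ to the grid. If $|u_1|\ge\delta/R_2$, multiply $h_0$ by a factor $\tau\in[1/2,1]$ that makes $u_1$ a signed power of two. The result is a minorant because $G\ge0$. Otherwise take $\tau=1$, set $u_1=0$, and lower the constant by $O(\delta)$ to keep a minorant on $\mathcal B$. In both cases, then round the constant down to its grid.

The resulting function $h$ is a minorant on $\mathcal B$, and

$$h(z)\ge\tau\big(h_0(z)-\theta|\eta|\big)-O(\delta).$$

Its coefficient $u_2$ lies in the interval computed above, so one of the two endpoint functions is at least as large at $z$. Together with (C.1) and the final halving, this gives (5). Q.E.D.
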